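# A SQUARE LAW FOR VOLUME OPTIMIZATION-BASED SPARSE COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give polynomial-time algorithms with global guarantees for the volume formulation of complete dictionary learning, without any probabilistic model of the data. The formulation minimizes a volume ratio $\sigma$, which plays the role of the number of atoms used per sample. Our main result is a square law. On every data set whose best dictionary has value $\sigma_\star$, one convex program followed by a greedy selection finds a dictionary of value at most $e^2\sigma_\star^2$, whatever the dimension $k$. Local methods can stop at a value of order $k$ even when $\sigma_\star<1.24$. Our algorithm is also always within a factor $\sqrt{ek}$ of the optimum. Both exponents are best possible under the planted sparse vector conjecture. A second algorithm finds the exact global optimum, with no condition on the initialization, whenever the coefficients satisfy a deterministic scattering condition of radius $4k^{1/4}$.

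## 1 INTRODUCTION

Volume optimization learns latent components from a data matrix $X$ by solving

$$\underset{W}{\text{minimize}}\quad -\tfrac12\log\det WW^\top+g(WX), \tag{1}$$

where $g$ encodes the structure expected of the components $WX$. Anonymous (n.d.) collects bounded, sparse, nonnegative and admixture component analysis under this template and seeks an algorithm that provably reaches a global optimum. We take up that question for sparse component analysis (SCA), or complete dictionary learning. Here $g=\|\cdot\|_1$ is the sum of the absolute entries and $W^{-1}$ is the dictionary. Existing results are of three kinds.

- **Identifiability.** If $X=A_\natural S_\natural$ and $S_\natural$ is sufficiently scattered, the global optimum of (1) reveals $A_\natural$ (Hu & Huang, 2023). Anonymous (n.d.) states that linearized ADMM then converges to it, under a condition on the initial point. That statement fails on the example in §A.1.
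- **Random coefficients.** Polynomial-time recovery is known when the columns of $S_\natural$ follow suitable distributions (Spielman et al., 2012; Barak et al., 2015; Sun et al., 2017).
- **Arbitrary data.** Local search and ellipsoidal rounding approximate the optimal determinant within roughly $k^{k/2}$. We know of no better guarantee for (1), even for data that have a nearly perfect dictionary.

Throughout, $X\in\mathbb R^{k\times n}$ has rank $k$ and nonzero columns $x_l$, and $W$ is square. Data of rank $k$ in a larger space are first written in a basis of their span. Running times refer to rational inputs, and $\|\cdot\|$ is the Euclidean norm.

### 1.1 Sparsity via Volume Optimization

Put $N(w)=\|X^\top w\|_1$ and $P=\{w: N(w)\le1\}$. The polar of $P$ is the cellular hull $\operatorname{cell}(X)=X[-1,1]^n$. Its volume is $2^kV(X)$, where $V(X)=\sum_{|J|=k}|\det X_J|$ and $J$ ranges over sets of columns (Shephard, 1974).

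Optimizing the scale of a row $w$ of $W$ in (1) gives $N(w)=1$. We call an invertible $W$ *normalized* if all its rows satisfy this. Then $\operatorname{cell}(WX)$ lies in the cube $[-1,1]^k$, and we define

$$\sigma(W)=\left(\frac{\operatorname{vol}[-1,1]^k}{\operatorname{vol}\operatorname{cell}(WX)}\right)^{2/k}=\big(|\det W|\,V(X)\big)^{-2/k}\ \ge 1. \tag{2}$$

The objective of (1) equals $k+\log V(X)+\frac k2\log\sigma(W)$. Solving (1) is therefore the same as minimizing $\sigma$. We write $W_\star$ for a minimizer and $\sigma_\star=\sigma(W_\star)$.

To see why $\sigma$ measures sparsity, note that for any weights $a_l>0$, Cauchy–Schwarz and Cauchy–Binet give

$$V(X)^2\le\sum_J\frac{(\det X_J)^2}{\prod_{l\in J}a_l}\ \sum_J\prod_{l\in J}a_l\le\det\Big(\sum_l\frac{x_lx_l^\top}{a_l}\Big)\frac{(\sum_la_l)^k}{k!}. \tag{3}$$

Let $S=WX$ have columns $s_l$. Its numerical sparsity $\bar s=(\sum_l\|s_l\|_1/\sum_l\|s_l\|)^2$ is at most the largest number of nonzeros in a column. Let $\kappa\ge1$ be the ratio of the arithmetic to the geometric mean of the eigenvalues of $G=\sum_ls_ls_l^\top/\|s_l\|$. We have $\operatorname{Tr}G=k/\sqrt{\bar s}$. Cauchy–Binet and Hadamard's inequality give $\det G\le V(S)$. Together with (3) for $S$ and $a_l=\|s_l\|$, this yields

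$$\kappa\bar s/e\le\sigma(W)\le\kappa^2\bar s .$$

Thus $\sigma$ is small exactly when the coefficients are numerically sparse and well conditioned on average.

For exact recovery we use a graded form of the sufficiently scattered condition.

**Definition 1.1.** A matrix $S$ with rows of unit $\ell_1$ norm is *$\rho$-scattered* if $\operatorname{cell}(S)$ contains every $z\in[-1,1]^k$ that satisfies $\|z\|\le\rho$ and has at most one entry of magnitude above $0.9$.

For $\rho=1$ this says that $\operatorname{cell}(S)$ contains the unit ball, which is the inclusion used by Hu & Huang (2023). The restriction to one large entry is needed for larger radii: if the hull contained both $e_i+e_j$ and $e_i-e_j$, then rows $i$ and $j$ would have disjoint supports.

### 1.2 This Paper

We prove three results.

1. **Square law (Theorem 2.1).** On every input, a deterministic polynomial-time algorithm achieves $\sigma\le\min\{e^2\sigma_\star^2,\ \sqrt{ek}\,\sigma_\star\}$. The first bound does not depend on the dimension or the sample size. The second lowers the determinant ratio from $k^{k/2}$ to $(ek)^{k/4}$.
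2. **Exact global optimum (Theorem 3.2).** If $S_\natural$ is $4k^{1/4}$-scattered, then (1) is solvable exactly in deterministic polynomial time. For every $\rho\ge2$, the time is $n^{O(1+k/\rho^4)}$ times a polynomial in the input length.
3. **Optimality (Theorem 4.2).** Achieving $O(\sigma_\star^{2-\varepsilon})$ or $O(k^{1/2-\varepsilon}\sigma_\star)$ in polynomial time would refute the planted sparse vector conjecture.

The first two results are unconditional. Section A discusses earlier algorithms and credits the tools we borrow.

## 2 A CONVEX RELAXATION

The volume term depends on $W$ only through $\Sigma=W^\top W$. We therefore apply $g$ to the Gram matrix $X^\top\Sigma X$ of the coefficients:

$$\underset{\Sigma\succ0}{\text{maximize}}\quad\log\det\Sigma\qquad\text{subject to}\quad\|X^\top\Sigma X\|_1\le k. \tag{4}$$

Each row of $X^\top\Sigma X$ lies in the row space of $X$, so it is itself a candidate component. The rounding picks $k$ of these rows.

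**Algorithm 1.**

1. Find $\Sigma\succ0$ with $\|X^\top\Sigma X\|_1=k$ whose determinant is at least $2/3$ of the largest feasible determinant in (4).
2. Set $a_l=N(\Sigma x_l)$, $v_l=\Sigma x_l/a_l$, $H=\sum_lx_lx_l^\top/a_l$ and $C=\Sigma H\Sigma/k$.
3. Select $k$ of the $v_l$, one at a time. Each time, take one farthest from the span of those already selected, in the norm $(v^\top C^{-1}v)^{1/2}$. These form the rows of $W_1$.
4. Let $W_2$ be $H^{-1/2}$ with its rows normalized. Return whichever of $W_1,W_2$ has the larger absolute determinant.

**Theorem 2.1.** *For every $X$, Algorithm 1 runs in polynomial time and returns a normalized $W$ with*

$$\sigma(W)\le\min\big\{e^2\sigma_\star^2,\ \sqrt{ek}\,\sigma_\star\big\}.$$

*Proof.* Problem (4) is convex, and its feasible set is bounded because $X$ has full row rank. The ellipsoid method performs step 1 in polynomial time.

If $w_1,\dots,w_k$ are the rows of $W_\star$, then

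$$\|X^\top W_\star^\top W_\star X\|_1\le\sum_i\|(X^\top w_i)(X^\top w_i)^\top\|_1=\sum_iN(w_i)^2=k .$$

So $W_\star^\top W_\star$ is feasible, and

$$\det\Sigma\ge\tfrac23(\det W_\star)^2. \tag{5}$$

By construction, $N(v_l)=1$, $\sum_la_l=k$ and $C=\sum_l(a_l/k)v_lv_l^\top$. Under the probabilities $a_l/k$, the vector $C^{-1/2}v_l$ has second moment $I$. Its mean squared distance from any $i$-dimensional subspace is therefore $k-i$. The successive squared distances in step 3 are thus at least $k,k-1,\dots,1$, and

$$(\det W_1)^2\ge k!\det C=\frac{k!}{k^k}(\det\Sigma)^2\det H. \tag{6}$$

By (3), $\det H\ge(k!/k^k)V(X)^2$. Combining this with (5), (6) and $k!\ge\frac52(k/e)^k$ gives

$$|\det W_1|\,V(X)\ge\frac{k!}{k^k}\det\Sigma\cdot V(X)^2\ge e^{-k}\big(|\det W_\star|\,V(X)\big)^2 .$$

Raising both sides to the power $-2/k$ proves $\sigma(W_1)\le e^2\sigma_\star^2$.

For the second bound, Cauchy–Schwarz gives $N(w)^2\le k\,w^\top Hw$. Every row of $H^{-1/2}$ thus has $N(w)\le\sqrt k$, so $(\det W_2)^2\ge k^{-k}/\det H$. Multiplying by (6) cancels $H$:

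$$(\det W_1)^2(\det W_2)^2\ge\frac{k!}{k^{2k}}(\det\Sigma)^2\ge\tfrac{10}9(ek)^{-k}(\det W_\star)^4 .$$

The better matrix satisfies $|\det W|\ge(ek)^{-k/4}|\det W_\star|$, which is the claim. The spare factor $10/9$ absorbs a rational approximation of $H^{-1/2}$. □

**Remark.** The square law also holds for nonnegative component analysis, with $\sigma_\star$ taken over normalized $W$ that satisfy $WX\ge0$. Add the entrywise constraint $X^\top\Sigma X\ge0$ to (4). Then $W_\star^\top W_\star$ remains feasible, $X^\top v_l\ge0$ for all $l$, and the proof for $W_1$ is unchanged.

## 3 EXACT RECOVERY FOR SCATTERED COMPONENTS

We now let $W$ have more than $k$ rows. We keep points $w_j\in P$ with weights $c_j>0$ summing to $k$, and increase the determinant of $\Sigma=\sum_jc_jw_jw_j^\top$. Write

$$\ell(w)=w^\top\Sigma^{-1}w,\qquad\|y\|_\Sigma^2=y^\top\Sigma y,\qquad y_j=\Sigma^{-1}w_j .$$

The best point to add would maximize $\ell$ over $P$, which is a nonconvex problem. We replace it by a list of linear programs.

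### 3.1 Implementation Details

To *probe* a direction $y$ is to solve the dual pair of linear programs

$$h(y)=\max_{w\in P}w^\top y=\min\{\|\lambda\|_\infty: X\lambda=y\}.$$

Let $\pi(y)$ be an optimal vertex of $P$. Fix an integer $m\ge1$, and put $\tau=1/(1000k)$ and $\epsilon=\tau^2$.

**Algorithm 2.** Start from the rows of any normalized matrix, with unit weights, and repeat the following steps.

1. Factor $\Sigma^{-1}=\sum_{i=1}^kq_iq_i^\top$ and probe each $q_i$. From the optimal dual vectors $\lambda_i\in\mathbb R^n$, form $u_l=\sum_i\lambda_{il}q_i$ for $l=1,\dots,n$.
2. Probe every sum of $m$ vectors from $\{\pm u_1,\dots,\pm u_n\}$, with repetition allowed.
3. Probe every $y_j$ and every $y_j\pm y_{j'}$.
4. If some probe has $\ell(\pi(y))>1+\epsilon$, add $\pi(y)$ with weight $\epsilon$ and rescale all weights to sum to $k$. Otherwise stop and return the set $\{\pi(y_j):\ell(w_j)\ge1-\tau\}$.

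An update multiplies $\det\Sigma$ by at least

$$\frac{1+\epsilon(1+\epsilon)}{(1+\epsilon/k)^k}\ge1+\epsilon^2/4 .$$

Cauchy–Binet gives $\det\Sigma\le e^k(\det W_\star)^2$ throughout. Hence the algorithm stops after polynomially many iterations, counting the starting matrix as part of the input.

All numbers have polynomial length, because every added point is a vertex of $P$ and the weights are rescaled by a fixed rational. An $LDL^\top$ factorization avoids square roots in step 1, since the scale of $q_i$ does not affect $\pi(q_i)$ and enters $u_l$ only through its square. The total time is $(2n)^m$ times a polynomial.

Steps 1 and 2 control $\ell$ on all of $P$.

**Lemma 3.1.** *If every probe in steps 1 and 2 has $\ell(\pi(y))\le r$, then $\max_{w\in P}\ell(w)\le(1+\sqrt{k/m})\,r$.*

*Proof.* By Cauchy–Schwarz, every such probe satisfies $h(y)\le\sqrt r\,\|y\|_\Sigma$. The $q_i$ are orthonormal for $\|\cdot\|_\Sigma$. Therefore

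$$\|u_l\|_\Sigma^2=\sum_i\lambda_{il}^2\le\sum_ih(q_i)^2\le kr,\qquad\sum_lu_lx_l^\top=\sum_iq_i(X\lambda_i)^\top=\Sigma^{-1}.$$

Let $w$ maximize $\ell$ over $P$, and put $L=\ell(w)$. Then $N(w)=1$. Draw the vector $\operatorname{sign}(x_l^\top w)u_l$ with probability $|x_l^\top w|$. Its mean is $\Sigma^{-1}w$, whose squared $\Sigma$-norm is $L$. The average $\bar u$ of $m$ independent draws is a multiple of a probe, so

$$L=\mathbb E\,w^\top\bar u\le\mathbb E\,h(\bar u)\le\sqrt{r\,\mathbb E\|\bar u\|_\Sigma^2}\le\sqrt{r(L+kr/m)} .$$

Thus $(L/r)(L/r-1)\le k/m$, which gives the claim. □

For $m=1$, the lemma also shows that $k+n$ linear programs approximate $\min_{w\ne0}\|X^\top w\|_1/\|w\|$ within $O(k^{1/4})$, on every input.

### 3.2 Global Convergence

**Theorem 3.2.** *Let $X=A_\natural S_\natural$, where $A_\natural$ is invertible and $S_\natural$ is $\rho$-scattered with $\rho\ge2$. Then $A_\natural^{-1}$ is the unique global minimizer of (1), up to the order and signs of its rows. Algorithm 2 with*

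$$m=\big\lceil100k/(\rho^2-1)^2\big\rceil$$

*returns exactly these rows, up to sign. In particular, $m=1$ suffices when $\rho\ge4k^{1/4}$.*

The substitutions $w\mapsto A_\natural^\top w$ and $y\mapsto A_\natural^{-1}y$ preserve $\ell$, $h$ and $\|\cdot\|_\Sigma$. We may therefore assume $A_\natural=I$ in the analysis. Then $P$ contains every $\pm e_i$ and lies in the unit ball.

We need two lemmas. The first describes when a probe finds a true row.

**Lemma 3.3.** *Let $y\ne0$ and $z=y/h(y)$. Suppose that $\|z\|<\rho$ and that at most one entry of $z$ has magnitude $0.9$ or more. Then $|z_i|=1$ for some $i$, and $z_ie_i$ is the only maximizer of $w^\top y$ over $P$.*

*Proof.* Since $\pm e_i\in P$ for all $i$, we have $\|z\|_\infty\le1$. If this inequality were strict, Definition 1.1 would put $z$ in the interior of $\operatorname{cell}(X)$, contradicting $h(z)=1$. So $|z_i|=1$ for some $i$.

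By Definition 1.1, $z+\xi\in\operatorname{cell}(X)$ for all small $\xi\perp e_i$. A maximizer $w$ then satisfies $w^\top(z+\xi)\le1=w^\top z$ for all these $\xi$. This forces $w=z_ie_i$. □

The second lemma is the reason for probing pairs.

**Lemma 3.4.** *When Algorithm 2 stops, $\ell(w_j)\le1+\epsilon$ for all $j$. Moreover, for every coordinate $i$,*

$$Q_i:=\sum_{j:\,|y_{ji}|\ge0.89}c_jy_{ji}^2\le1.36 .$$

*Proof.* At termination, every probe satisfies $h(y)\le\sqrt{1+\epsilon}\,\|y\|_\Sigma$. The first claim follows from $\ell(w_j)\le h(y_j)$ and $\|y_j\|_\Sigma^2=\ell(w_j)$.

Fix $i$ with $Q=Q_i>0$. Below, $j$ ranges over the indices in its defining sum. Change the signs of these $w_j$ so that $y_{ji}>0$, and put $R=\sum_jc_jy_{ji}\le Q/0.89$. Draw $j,j'$ independently with probabilities $c_jy_{ji}/R$.

The full family of vectors $\sqrt{c_j}\,\Sigma^{1/2}y_j$ has outer products summing to $I$. Hence $\|\sum_jc_jy_{ji}y_j\|_\Sigma^2\le Q$, that is, $\|\mathbb Ey_j\|_\Sigma^2\le Q/R^2$. Since $y_{ji}+y_{j'i}\le h(y_j+y_{j'})$, taking expectations gives

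$$\frac{4Q^2}{R^2}\le(1+\epsilon)\,\mathbb E\|y_j+y_{j'}\|_\Sigma^2\le2(1+\epsilon)\Big(1+\epsilon+\frac Q{R^2}\Big).$$

Multiply by $R^2/(2Q)$ to obtain $2Q\le(1+\epsilon)^2Q/0.89^2+1+\epsilon$. As $\epsilon\le10^{-6}$, this implies $Q\le1.36$. □

*Proof of Theorem 3.2.* A unit vector $w\in P$ has $h(w)=1$ and is a maximizer for the direction $y=w$. By Lemma 3.3 it equals some $\pm e_i$. Hadamard's inequality now shows that a normalized $W$ has $|\det W|\le1$, with equality only for signed permutation matrices. This proves uniqueness.

Consider the state at termination, and put $\eta=k\tau=10^{-3}$. Call $j$ *active* if $\ell(w_j)\ge1-\tau$. The sum $\sum_jc_j(1+\epsilon-\ell(w_j))$ equals $k\epsilon$ and has nonnegative terms. So the inactive indices have total weight at most $\eta$.

For active $j$, put $z_j=y_j/h(y_j)$ and note that $h(y_j)\ge1-\tau$. Divide the active indices into three classes:

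- *long*, if $\|z_j\|\ge\rho$;
- *tied*, if not long and at least two entries of $z_j$ have magnitude $0.9$ or more;
- *good*, otherwise.

Let their total weights be $a$, $b$ and $t$, respectively. Then

$$a+b+t\ge k-\eta. \tag{7}$$

By Lemma 3.3, a good $j$ has $\pi(y_j)=\pm e_i$ and $|z_{ji}|=1$ for some $i$. Let $\mathcal F$ be the set of coordinates found in this way, and put $d=k-|\mathcal F|$. We will show that $d=0$.

The stopping rule and Lemma 3.1 give

$$\sum_jc_jy_{ji}^2=\ell(e_i)\le\begin{cases}1+\epsilon,&i\in\mathcal F,\\(1+\epsilon)(1+\sqrt{k/m}),&i\notin\mathcal F.\end{cases} \tag{8}$$

We sum these bounds in three ways, each time using $(1+\epsilon)/(1-\tau)^2\le1+3\tau$.

First, sum (8) over $i\in\mathcal F$ and keep only the good indices. This gives $t\le k-d+3\eta$. By (7),

$$a+b\ge d-4\eta. \tag{9}$$

Second, sum (8) over all $i$. Good and tied indices have $\|z_j\|\ge1$, so

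$$t+b+\rho^2a\le(1+3\tau)\big(k+d\sqrt{k/m}\big).$$

Subtract (7), and use $\sqrt{k/m}\le(\rho^2-1)/10$ and $\rho^2-1\ge3$. We obtain

$$a\le0.101\,d+2\eta. \tag{10}$$

Third, sum the $Q_i$, using (8) on $\mathcal F$ and Lemma 3.4 elsewhere. A good index contributes at least $(1-\tau)^2c_j$. A tied index contributes at least $2(0.9)^2(1-\tau)^2c_j$. Hence $t+1.62\,b\le(1+3\tau)(k+0.36\,d)$, and (7) gives

$$0.62\,b\le a+0.36\,d+6\eta. \tag{11}$$

Inequalities (9) and (11) imply $0.26\,d\le1.62\,a+8.5\eta$. With (10), this gives $0.096\,d\le12\eta=0.012$. Since $d$ is an integer, $d=0$. Every true row is returned.

It remains to show that nothing else is returned. Now (8) gives $\operatorname{Tr}\Sigma^{-1}\le(1+\epsilon)k$, and $\|w_j\|\le1$ gives $\operatorname{Tr}\Sigma\le k$. Thus $\operatorname{Tr}(\Sigma+\Sigma^{-1}-2I)\le10^{-6}$, which forces $\Sigma\succeq0.99I$. Every active index then has

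$$\|z_j\|^2\le\frac1{0.99\,\ell(w_j)}<1.02,$$

so it is good. □

### 3.3 Random Coefficients

The following lemma shows that random sparse matrices are well scattered. It is also used in §4.

Let $1/k\le\theta\le1/2500$, $p\le k$ and $\mu=\sqrt{2/\pi}$. Consider

$$S_{il}=\frac{b_{il}\,\xi_{il}}{\mu\theta n},\qquad 1\le i\le k,\quad 1\le l\le n. \tag{12}$$

All variables are independent, and the $\xi_{il}$ are standard normal. For $i\le p$, $b_{il}$ is Bernoulli$(\theta)$, giving a Bernoulli–Gaussian row. For $i>p$, $b_{il}=\sqrt\theta$, giving a Gaussian row. Define

$$D=\Big\{z:\ |z_i|\le1\text{ for }i\le p,\ \ \|z\|\le\frac1{50\sqrt\theta}\Big\},\qquad\psi(w)=\max_{z\in D}z^\top w .$$

**Lemma 3.5.** *For every $w$, $\mathbb E\|S^\top w\|_1\ge0.99\,\psi(w)$. For any fixed measurable $\chi:\mathbb R^k\to\{\pm1\}$, with probability at least $1-2ke^{-cn/k}$,*

$$\Big|\sum_l\chi(s_l)|s_l^\top w|-\mathbb E\sum_l\chi(s_l)|s_l^\top w|\Big|\le0.02\,\psi(w)\quad\text{for all }w .$$

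*Here $c>0$ is an absolute constant.*

The proof is in §B.

**Corollary 3.6.** *Let $p=k$ and $n\ge C_0k\log k$, for a large absolute constant $C_0$. With probability at least $1-1/k$, the matrix (12), with rows rescaled to unit $\ell_1$ norm, is $1/(60\sqrt\theta)$-scattered.*

*Proof.* Lemma 3.5 with $\chi=1$ shows that the $\ell_1$ norms $\nu_i$ of the rows lie in $[0.98,1.02]$. For each $i$, let $\chi_i(s)=1$ if the $i$th entry of $s$ is zero, and $\chi_i(s)=-1$ otherwise. Let $w'$ be $w$ with its $i$th entry set to zero. The triangle inequality and Lemma 3.5 give

$$\|S^\top w\|_1\ge\nu_i|w_i|+\sum_l\chi_i(s_l)|s_l^\top w'|\ge\nu_i|w_i|+\big(0.99(1-2\theta)-0.02\big)\psi(w').$$

A union bound makes this valid for all $i$. After rescaling, the support function of the cellular hull is at least $|w_i|+0.9\,\psi(w')$. So the hull contains every $z$ with $|z_i|\le1$ whose remaining part lies in $0.9D$. □

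With $O(k\log k)$ samples, Theorem 3.2 therefore gives polynomial time up to density $\theta=O(k^{-1/2})$. This is the range known for the algorithm of Spielman et al. (2012), now obtained from a deterministic condition. For larger $\theta$, up to a small constant, the time is $n^{O(\theta^2k)}$ times a polynomial.

## 4 OPTIMALITY OF THE SQUARE LAW

In the planted sparse vector problem, $v\in\mathbb R^{2n}$ has independent Bernoulli$(\theta)$–Gaussian entries. One is given the span of $v$ and $d-1$ independent Gaussian vectors, say through its reduced row echelon basis.

**Conjecture 4.1.** *Suppose $d\le n$ and $d\theta\ge n^{1/2+c}$ for a constant $c>0$. Then no randomized polynomial-time algorithm finds, with probability bounded away from zero, a unit vector $\hat v$ with $|\hat v^\top v|\ge\|v\|/2$.*

This is the threshold identified by Mao & Wein (2021). They give a spectral algorithm when $d\theta\ll\sqrt n$ and a low-degree lower bound for detection when $d\theta\gg\sqrt n$.

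**Theorem 4.2.** *Let $0<\varepsilon<1$ and $C_1>0$ be constants. Suppose a randomized polynomial-time algorithm returns, for every $X$ and with probability at least $1/2$, a normalized $W$ with*

$$\sigma(W)\le C_1\,\sigma_\star\max\{\sigma_\star,\sqrt k\}^{1-\varepsilon}.$$

*Then Conjecture 4.1 is false.*

One sparse vector barely changes a determinant. We therefore hide it among many sparse vectors of our own. A good solution must involve a constant fraction of them, and the algorithm cannot tell which one we did not know.

*Proof.* Let $k\to\infty$, and set

$$\delta=\varepsilon/20,\qquad\theta=k^{-1/2+\delta},\qquad d=\lceil\delta k\rceil,\qquad n=\lceil k\log^2k\rceil,\qquad p=k-d+1 .$$

These parameters are in the range of the conjecture.

*The instance.* Given the planted subspace, draw $p-1$ further Bernoulli–Gaussian vectors. Stack $v$ as row 1, then these vectors, then the $d-1$ Gaussian vectors, all scaled as in (12). This gives a $k\times2n$ matrix $[S',S'']$ whose halves are independent copies of (12).

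We can compute the row space of $S'$. Let $X$ be its canonical orthonormal basis, obtained by Gram–Schmidt from the echelon basis. Run the algorithm on $X$, and define $M$ by $WX=MS'$. We write the argument in real arithmetic. Rounding $X$ to $O(\log k)$ bits changes $N$ and $\sigma$ by factors $1+o(1)$, which the estimates below absorb.

By Lemma 3.5, with probability $1-o(1)$ we have $\|S'^\top w\|_1\ge\psi(w)/2$ for all $w$. On the same event, the sparse rows of $S'$ have $\ell_1$ norm at most $2$, and the Gaussian rows at most $2/\sqrt\theta$. We work on this event. In particular, $S'$ has rank $k$, and every row $w$ of $M$ has $\psi(w)\le2$. It follows that

$$\|w\|\le2,\qquad\|(w_i)_{i>p}\|\le100\sqrt\theta. \tag{13}$$

*The determinant is large.* Normalizing the rows of $S'$ gives a feasible solution. So the optimal $M_\star$ satisfies $|\det M_\star|^{2/k}\ge k^{-\delta/2}/4$. Also,

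$$\operatorname{cell}(S')\supset\tfrac12D\supset\frac1{100\sqrt{\theta k}}[-1,1]^k .$$

By (2), $\sigma_\star\le k^{1/2+2\delta}$ for large $k$. When the algorithm succeeds,

$$|\det M|^{2/k}=|\det M_\star|^{2/k}\,\frac{\sigma_\star}{\sigma(W)}\ge k^{-1/2+7\delta}. \tag{14}$$

*Many sparse rows are involved.* Put $\zeta=\theta k^\delta$ and $\mathcal F=\{i\le p:\max_j|M_{ji}|\ge\zeta\}$. For a row $w$ of $M$, let $u$ be $w$ with its entries in $\mathcal F$ set to zero. Then $u/\max\{\zeta,50\sqrt\theta\|u\|\}\in D$, so

$$\|u\|^2=u^\top w\le2\max\{\zeta,50\sqrt\theta\|u\|\}.$$

Hence $\|u\|^2\le2\zeta$ for large $k$. Divide the columns of $M$ outside $\mathcal F$ by $\sqrt\zeta$. By (13), every row then has squared norm at most $6$. Hadamard's inequality gives

$$|\det M|^{2/k}\le6\,\zeta^{1-|\mathcal F|/k}\le6\,k^{-1/2+2\delta+|\mathcal F|/(2k)} .$$

Comparison with (14) shows that $|\mathcal F|\ge9\delta k$ for large $k$.

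Permuting the first $p$ rows of $S'$ preserves both its distribution and $X$, and permutes the columns of $M$ accordingly. Therefore

$$\Pr(1\in\mathcal F)=\mathbb E|\mathcal F|/p\ge4\delta .$$

*Recovery on the unused columns.* Each row of $WX$ is a unique combination of the first halves of the given basis vectors and of our own $p-1$ vectors. Discard the part due to our own vectors, and evaluate the rest on the second half of the coordinates. For row $j$ this computes

$$f_j=M_{j1}v''+\sum_{i>p}M_{ji}S''_{i,:},\qquad v''=S''_{1,:}.$$

Since $S''$ is independent of $M$, (13) shows that the last sum has Gaussian entries of standard deviation $O(1/n)$. With probability $1-o(1)$, all these entries, for all $j$, have magnitude at most $\nu=(\log k)/n$. Also with probability $1-o(1)$, the vector $v''$ has at most $2\theta n$ nonzeros and

$$\frac1{\theta n}\le\|v''\|_\infty\le\frac{\log k}{\theta n},\qquad\|v''\|\ge\frac1{\sqrt{\theta n}},\qquad\|v''\|\ge0.7\|v\| .$$

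Choose $j$ maximizing $\|f_j\|_\infty$. If $1\in\mathcal F$, this maximum is at least $k^\delta/n-\nu$. Hence $|M_{j1}|\ge\theta k^\delta/(2\log k)$.

Set to zero all entries of $f_j$ of magnitude at most $\nu$. The result is supported within the support of $v''$, and differs from $M_{j1}v''$ by at most $2\nu$ in each entry. Its relative error is at most

$$\frac{2\nu\sqrt{2\theta n}}{|M_{j1}|\,\|v''\|}=O(k^{-\delta}\log^2k).$$

After padding with zeros and normalizing, it has correlation at least $0.7-o(1)$ with $v$. This happens with probability at least $4\delta-o(1)$, contradicting Conjecture 4.1. □

## 5 CONCLUSION

On arbitrary data, polynomial time suffices to find a complete dictionary whose value $\sigma$ is at most a constant times the square of the best possible. Under the planted sparse vector conjecture, no smaller power is attainable. For $4k^{1/4}$-scattered coefficients, the exact global optimum can be computed.

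Our lower bound is conditional and concerns approximation. We have not proved that the radius $k^{1/4}$ is necessary for exact recovery. By Corollary 3.6, a smaller exponent would learn random dictionaries of density $k^{-1/2+\Omega(1)}$ from $O(k\log k)$ samples, for which we know no polynomial-time method. The running times have not been optimized, and the bounded and admixture models are not treated.

# SUPPLEMENTAL MATERIAL

## A RELATED WORKS

### A.1 Local Methods

Block coordinate descent and Frank–Wolfe (Hu & Huang, 2023) seek a normalized $W$ that no change of a single row improves. Such a $W$ is a barycentric spanner of $P$ (Awerbuch & Kleinberg, 2004). All entries of $W_\star W^{-1}$ then have magnitude at most one, and Hadamard's inequality gives $\sigma(W)\le k\sigma_\star$.

The linearized ADMM of Anonymous (n.d.) is

$$W^+=(S+U+\gamma S^{\dagger\top})X^\dagger,\qquad S^+=\operatorname{Prox}_{\gamma g}(W^+X-U),\qquad U^+=U+S^+-W^+X .$$

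The next example shows that all three methods can lose a factor of order $k$, however scattered the data are.

**Proposition A.1.** *Let $k\ge16$ be a power of two, and let $B$ be a symmetric Hadamard matrix of order $k$. The matrix $X=S_\natural=[\,0.9I,\ 0.1B/k\,]$ is $\rho$-scattered for every $\rho$, and $\sigma_\star<1.24$. Yet $W=B/(0.9k+0.1)$ is normalized, cannot be improved in any single row, and has $\sigma(W)\ge0.81k$. It gives a fixed point of linearized ADMM for every $\gamma>0$.*

*Proof.* Since $B(Be_i)/k=e_i$, the cellular hull contains $0.9[-1,1]^k+0.1[-e_i,e_i]$ for every $i$. This proves the scattering claim, and gives $\sigma_\star\le0.9^{-2}$.

Put $\beta=0.9k+0.1$. Then $WX=[\,0.9B,\ 0.1I\,]/\beta$ has rows of unit $\ell_1$ norm, and $\sigma(W)=\sigma(I)\beta^2/k\ge0.81k$.

The matrix $\Theta=[B,I]$ is a subgradient of $\|\cdot\|_1$ at $WX$, and $\Theta X^\top=\beta B/k=W^{-\top}$. So $|w^\top W^{-1}e_i|\le N(w)$ for all $w$ and $i$, which rules out a single-row improvement. Finally, take $S=WX$ and $U=-\gamma\Theta$. Then $S^{\dagger\top}X^\dagger=\Theta X^\dagger$ and $\operatorname{Prox}_{\gamma g}(S+\gamma\Theta)=S$. The iteration does not move. □

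At this fixed point, $S S_\natural^\dagger=W$ and $\log|\det W|\le-k$. The initialization condition in Theorem 3.1 of Anonymous (n.d.) therefore holds. The optimality gap nevertheless stays at $k\log(\beta/\sqrt k)>0$, so that theorem does not hold as stated.

### A.2 Dictionary Learning

Probing $P$ by linear programs in data-dependent directions goes back to Spielman et al. (2012). They use columns of $X$ and sums of two columns, under a random model. Our directions $u_l$ come from transposing dual solutions, which is what makes Lemma 3.1 valid for every input.

Bhaskara & Tai (2019) give guarantees for reconstruction error without randomness or incoherence assumptions, but enlarge the number of atoms. Theorem 2.1 keeps exactly $k$ atoms. Definition 1.1 is modeled on the expanded scattering condition for the simplex studied by Barbarino et al. (2025).

### A.3 Determinant Maximization

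Nikolov (2015) approximates the largest determinant among an explicit list of vectors, and Sun & Vondrák (2026) treat such lists under partition constraints. These results do not apply directly here, because $P$ can have exponentially many vertices.

Several of our tools are borrowed:

- The estimate $(\det W_1)^2\ge k!\det C$ is a deterministic form of Nikolov's rounding bound.
- The entrywise $\ell_1$ lifting in (4) follows d'Aspremont et al. (2007) and Bach et al. (2008).
- The weight update in Algorithm 2 is the Fedorov–Wynn iteration for D-optimal design; see Khachiyan (1996).
- Recovering a factorization from the contact points of an extremal ellipsoid is due to Lin et al. (2018), whose method enumerates facets.
- The averaging in Lemma 3.1 is Maurey's empirical method (Pisier, 1981).
- The concentration argument in §B follows Adamczak (2016).

## B PROOF OF LEMMA 3.5

*The mean.* Let $b$ be one column of the multipliers in (12), and let $\circ$ denote the entrywise product. Conditioning on $b$ gives $\mathbb E\|S^\top w\|_1=\mathbb E\|b\circ w\|/\theta$.

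Choose $z\in D$ with $z^\top w=\psi(w)$ and $z_iw_i\ge0$ for all $i$. Put $R=\max\{1,\|b\circ z\|\}$. By Cauchy–Schwarz,

$$\|b\circ w\|\ge\sum_ib_i^2z_iw_i/R .$$

Every $i$ satisfies $b_i^2z_i^2\le1$. Hence $R^2\le1+\sum_{j\ne i}b_j^2z_j^2$. The right side is independent of $b_i$, and its mean is at most $1+\theta\|z\|^2\le1+1/2500$. Jensen's inequality gives $\mathbb E[b_i^2/R]\ge0.99\,\theta$. Summing over $i$ proves the first claim.

*The deviation.* Let $\Delta$ be the supremum, over $\|w\|_1\le1$, of the deviation in the lemma. Let $\varepsilon_l$ be independent random signs. We use symmetrization and the contraction principle for the 1-Lipschitz functions $t\mapsto\chi(s_l)|t|$, which vanish at zero (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor of two inside any increasing convex function. Thus, for $\alpha>0$,

$$\mathbb Ee^{\alpha\Delta}\le\mathbb E\exp\Big(4\alpha\Big\|\sum_l\varepsilon_ls_l\Big\|_\infty\Big).$$

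For $|t|\le1$, both kinds of row satisfy $\mathbb Ee^{tb_{il}\xi_{il}}\le e^{\theta t^2}$. With $0<t\le1$ and $\alpha=t\mu\theta n/4$, the right side is therefore at most $2ke^{n\theta t^2}$. For $0<\delta\le1$, take $t=\mu\delta/8$.v Markov's inequality gives

$$\Pr(\Delta>\delta)\le2k\exp(-\mu^2\delta^2\theta n/64).$$

Since $\theta k\ge1$, the set $D$ contains the cube of half-width $1/(50\sqrt{\theta k})$. Hence $\|w\|_1\le50\sqrt{\theta k}\,\psi(w)$. The choice $\delta=0.02/(50\sqrt{\theta k})$ proves the second claim. □
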